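# Traffic Light Coordination without a Common Cycle in Stochastic Flow Models with Random Transit Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far traffic light control can reduce waiting in a Stochastic Flow Model of a large planar street network without turning traffic. Each street crosses about $n$ others, once each, and green periods have a minimum length. The transit delays are drawn once, independently, from bounded densities on a bounded interval, and are known to the controller. We prove that, with high probability, the mean queue content per street is at least of order $\sqrt n$ under every controller, and at least of order $n$ under every fixed-time plan with a bounded common cycle. Assuming unlimited queue storage, we then show that in light traffic ordinary fixed-time lights can attain the order $\sqrt n$ if their cycle lengths may differ slightly. Two cycle lengths suffice for two crossing classes of one-way streets whose mean delays balance around every loop, and a bounded number suffices on two-way rectangular grids. In these cases a bounded common cycle loses a factor of order $\sqrt n$. For the same one-way networks, we also find the exact load threshold below which the order $\sqrt n$ is attainable with bounded green periods.

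## 1. INTRODUCTION

A Stochastic Flow Model (SFM) treats the entities in a network of queues as a fluid. Combined with Infinitesimal Perturbation Analysis (IPA), it provides gradient estimates for tuning control parameters on line (Cassandras et al. (2010)). A prominent application is Traffic Light Control (TLC). Geng and Cassandras (2015) tuned green times under a common cycle length. R. Chen and Cassandras (2017) added the transit delay between two intersections and gave each light its own cycle, with green times confined to a bounded interval. Y. Chen and Cassandras (2024) carried the approach to grids.

Gradient methods find local optima within a chosen family of controllers, which leaves two questions open. The first is how much waiting the transit delays force on *any* controller. For two intersections, R. Chen and Cassandras (2017) reported that the delay left the average queue cost unchanged. The second is whether much can be gained by giving up the common cycle, which is widely regarded as a prerequisite for coordination.

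The contribution of this paper is to answer both questions, in order of magnitude, for networks without turns whose delays are independent and random. Let each street have about $n$ intersections, and let $J$ be the long-run mean queue content per street. Under the assumptions of Sections 2 and 3, the following hold with high probability.

$(i)$ On every planar network in which two streets cross at most once, every controller has $J\ge c\sqrt n$, even if it knows all future arrivals. Every plan of period $P$ has $J\ge cn/P$ (Theorem 1).

$(ii)$ On balanced one-way networks with two classes of streets, and under an explicit light-traffic condition, fixed-time lights with two nearly equal bounded cycles achieve $J=O(\sqrt n)$ (Theorem 2).

$(iii)$ The same order is achieved on two-way rectangular grids with a bounded number of nearly equal cycles. This requires sufficiently light traffic and a range of green times wider than the lost time per cycle (Theorem 3).

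$(iv)$ On the networks in $(ii)$, the order $\sqrt n$ is attainable at every load below capacity. If green periods are bounded, the optimal order jumps from $\sqrt n$ to at least $n$ at an explicit load (Theorem 4).

The reason is that when waiting is small, crossing streets must take turns in flow bursts much longer than a bounded cycle. A bounded common cycle cannot organize such bursts, whereas the beat between two nearly equal cycles can.

Section 2 describes the model. Section 3 formulates the TLC problem and reviews related work. Section 4 proves the lower bounds and Section 5 constructs the plans. An example is given in Section 6.

## 2. STOCHASTIC FLOW MODEL OF A STREET NETWORK

Consider $N$ streets drawn as simple curves in the plane. Two streets meet at most once, no three meet at a point, and each meeting point is an intersection with a traffic light. Every street has between $n$ and $2n$ intersections, so $N>n$. The part of a street between consecutive intersections is a *link*, and link $e$ has a transit delay $d_e$. A street carries one lane, or two lanes in opposite directions. Flow enters a lane at its first intersection and follows it to the end.

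Number the intersections of lane $a$ by $j=1,\dots,n_a$, and let $\tau_{a,j}$ be the sum of the delays before the $j$th. Let $G_{a,j}(t)=1$ if the light there is GREEN for $a$, and $G_{a,j}(t)=0$ otherwise. The discharge rate of a queue is normalized to 1. With $A_a(t)$ the cumulative external arrivals, the cumulative arrivals, cumulative departures and queue contents satisfy

$$
\begin{aligned}
&A_{a,1}=A_a,\qquad A_{a,j}(t)=D_{a,j-1}(t-\tau_{a,j}+\tau_{a,j-1})\quad(j\ge2),\\
&D_{a,j}(t)=\inf_{0\le s\le t}\Big\{A_{a,j}(s)+\int_s^tG_{a,j}\Big\},\qquad x_{a,j}=A_{a,j}-D_{a,j}.
\end{aligned}\tag{1}
$$

All of them vanish for $t\le0$. These are the point-queue dynamics of Muralidharan et al. (2015), with unlimited storage. Unlike in R. Chen and Cassandras (2017), a delay is measured to the stop line and does not depend on the queue length. Setting $D_{a,0}=A_a$ and $\tau_{a,0}=0$, we have for $0\le i\le j$

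$$
D_{a,i}(t+\tau_{a,i})-D_{a,j}(t+\tau_{a,j})=\sum_{k=i+1}^{j}x_{a,k}(t+\tau_{a,k}).\tag{2}
$$

We make the following assumptions.

(**A1**) The delays $d_e$ are independent, lie in $[0,\bar d]$, and have densities bounded by $\bar f$. They do not change over time.

(**A2**) The arrival processes are nondecreasing and independent of the delays. Lane $a$ has a load $\rho_a\in[\rho_{\min},1)$, where $\rho_{\min}>0$. For every $\eta>0$ there is a finite $b_\eta$ such that, for all $a$ and $t$,

$$
E\sup_{0\le s\le t}\big[\,|A_a(t)-A_a(s)-\rho_a(t-s)|-\eta(t-s)\big]\le b_\eta .
$$

Constant flows and Poisson processes satisfy (**A2**).

A *stretch* is a set of consecutive intersections of a lane. A *band* for a stretch is a periodic set $\Gamma\subset\mathbb R$ such that $G_{a,j}(u+\tau_{a,j})=1$ for almost all $u\in\Gamma$ and all $j$ in the stretch. Thus, a band is a green wave. Its *density* is the fraction of a period that it occupies. The following lemma is the concatenation rule of network calculus (Le Boudec and Thiran (2001)) in our setting.

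**Lemma 1.** Suppose that lane $a$ is divided into $K$ stretches, each having a band of period $B$ and density at least $\rho_a+\eta$. Then the long-run mean of $\sum_jx_{a,j}$ is at most $KB+b_\eta$.

**Proof:** Iterating (1) gives, for $t\ge0$,

$$
D_{a,n_a}(t+\tau_{a,n_a})=\inf\Big\{A_a(s_0)+\sum_j\int_{s_{j-1}}^{s_j}G_{a,j}(u+\tau_{a,j})\,du\Big\},
$$

where $0\le s_0\le\dots\le s_{n_a}=t$. The integration intervals of one stretch form a single interval, say of length $y$. Their integrals add up to at least the measure of the band in that interval, which is at least $(\rho_a+\eta)y-B$. The whole sum is therefore at least $(\rho_a+\eta)(t-s_0)-KB$. By (2) and (**A2**), $E\sum_jx_{a,j}(t+\tau_{a,j})\le KB+b_\eta$ for all $t$. ∎

## 3. THE TRAFFIC LIGHT CONTROL PROBLEM

Classical coordination methods optimize offsets under a common cycle, on an artery (Morgan and Little (1964)) or on a network, where the offsets must close around every loop (Gartner et al. (1975)). Green waves in two directions of a grid appear in Brockfeld et al. (2001) and Sadek et al. (2022). The conflict between opposite directions is analyzed in Panaggio et al. (2013). Friedman et al. (2024) handle irregular spacing by advising speeds, and regard a common cycle as essential. The closest earlier result against a common cycle is that of Bavarez and Newell (1967): on a one-way street, running some lights at a half or a third of the cycle can reduce side-street waiting. Such plans are still periodic with a bounded period, so Theorem 1 applies to them. We know of no earlier result showing that a common cycle can lose an unbounded factor.

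**Controllers.** Fix $0<\theta_{\min}<\theta_{\max}$ and a lost time $\ell\ge0$.

(**A3**) Each light is GREEN for its two streets alternately. Every GREEN period lasts at least $\theta_{\min}$ and is followed by an all-RED period of length $\ell$.

A *controller* is any measurable rule obeying (**A3**). It may depend on all delays and on the entire arrival paths. It is *bounded* if no GREEN period exceeds $\theta_{\max}$. A *plan* is a controller that does not depend on the arrivals, and it is *$P$-periodic* if all lights have period $P$.

A *fixed-time plan* is a bounded plan in which each light repeats its own two GREEN durations, with its own offset. Apart from the free offsets and the lost time, this is the family optimized in R. Chen and Cassandras (2017). A fixed-time plan with a common cycle is $P$-periodic with $P\le2\theta_{\max}+2\ell$.

**Cost Function.** For given delays, we use the average queue cost per street,

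$$
J=\limsup_{T\to\infty}\frac1{NT}\,E\int_0^T\sum_{a,j}x_{a,j}(t)\,dt .
$$

The integral is the total waiting time, so $J$ measures the wait per trip. Free travel time is not counted.

**Networks.** The lower bounds hold for all networks of Section 2, while the constructions need more structure. In a *two-class network*, all streets are one-way, each belongs to class 1 or class 2, and only streets of different classes meet. Streets of class $k$ have load $\rho_k$. Such a network is *balanced* if there is a function $\varphi$ on the intersections with

$$
E\,d_e=\varphi(v')-\varphi(v)\quad\text{for every link $e$ directed from $v$ to $v'$.}\tag{3}
$$

An example is a grid of eastbound and northbound streets with identically distributed delays. If all delays equaled their means, identical lights with offsets $\varphi$ would give every street a green wave.

Throughout, $c$ denotes positive constants that may change from line to line. They depend on the model parameters and loads, but not on $n$ or the network. *With high probability* means with probability at least $1-c/n$ over the delays, for all $n$ above such a constant.

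## 4. LOWER BOUNDS FOR ALL CONTROLLERS

In this section we keep one lane of each street and ignore the other. A random split of the streets into two groups separates the streets of half the intersections on average. Hence we can fix groups $\mathcal A$ and $\mathcal B$, independently of the delays, so that the set $V$ of intersections between the groups has $|V|\ge Nn/4$. In a two-class network we use the two classes.

### 4.1 Smoothed Flows

Fix the delays and a controller with $J<\infty$. A queue decreases at rate at most 1, so $\int_t^{t+Ex(t)}Ex(s)\,ds\ge(Ex(t))^2/2$ for each queue $x$. Since $J<\infty$, this implies $Ex(t)=O(\sqrt t)$ as $t\to\infty$.

Let $\langle f\rangle$ be the limit of $T^{-1}E\int_0^Tf$ along a fixed free ultrafilter on the positive integers $T$. This mean is linear and positive. It is unchanged by time shifts of bounded processes and of queue contents, and $\sum_{a,j}\langle x_{a,j}\rangle\le NJ$.

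For $r>0$, define the smoothed departure rate

$$
u^r_{a,j}(t)=\frac{D_{a,j}(t+r)-D_{a,j}(t)}{r}\in[0,1].
$$

By (2) and (**A2**), $\langle u^r_{a,j}\rangle=\rho_a$. Write $u^r_{v,\mathcal A}$ and $u^r_{v,\mathcal B}$ for the two smoothed rates at $v\in V$, and define the *overlap*

$$
H(r)=\frac1{|V|}\sum_{v\in V}\langle u^r_{v,\mathcal A}\,u^r_{v,\mathcal B}\rangle\in[0,1].
$$

**Lemma 2.** For $1\le i\le j$,

$$
\big\langle\,|u^r_{a,j}(\cdot)-u^r_{a,i}(\cdot-\tau_{a,j}+\tau_{a,i})|\,\big\rangle\le\frac2r\sum_{k=i+1}^j\langle x_{a,k}\rangle.\tag{4}
$$

Moreover, $H(r)\le r/\theta_{\min}$ for all $r$, and there is a constant $c_0\ge1$ such that $H(r)\ge\rho_{\min}^2/2$ for $r\ge c_0(1+J)$.

**Proof:** Subtracting (2) at time $t$ from (2) at time $t+r$ gives (4). Both smoothed rates at $v$ can be positive only if a GREEN period starts in $(t,t+r)$. These starts are at least $\theta_{\min}$ apart, which gives the upper bound on $H$.

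For the lower bound, (2) with $i=0$ and (**A2**) give

$$
\langle|u^r_{a,j}-\rho_a|\rangle\le\eta+\frac1r\Big(b_\eta+2\sum_k\langle x_{a,k}\rangle\Big).
$$

For numbers in $[0,1]$ we have $uu'\ge\rho\rho'-|u-\rho|-|u'-\rho'|$. Each lane has at most $2n$ intersections, so $H(r)\ge\rho_{\min}^2-2\eta-(2b_\eta+16J)/r$. Take $\eta=\rho_{\min}^2/8$. ∎

We will show that the overlap can grow only slowly with $r$ unless $J$ is large.

### 4.2 Random Phase Matrices

We use two published results.

**(1)** From a planar graph with $I$ vertices, one can remove $O(I/m)$ vertices so that every remaining component has at most $m^2$ vertices (Lipton and Tarjan (1980)).

**(2)** Let $Y_s$ be independent positive semidefinite matrices of dimension $q$, with $\|Y_s\|\le L$ and $\|\sum_sEY_s\|\le\mu$. Then $\Pr(\|\sum_sY_s\|\ge t)\le q\,2^{-t/L}$ for $t\ge6\mu$. This is a form of the matrix Chernoff bound (Tropp (2012), Theorem 1.1).

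Fix an integer $2\le m\le n$. The intersections and links form a planar graph of degree at most 4. By the first result, cutting at most $c|V|/m$ links divides it into *cells* of at most $m^2$ intersections. We also cut every $m$th link of each street. The streets then fall into at most $c|V|/m$ *segments*, each lying in one cell and having at most $m$ intersections. None of these choices depends on the delays.

Let $\tau_{s,v}$ be the travel time from the first intersection of segment $s$ to $v\in s$. For each cell, define a matrix $M(\omega)$ with rows indexed by its $\mathcal A$-segments and columns by its $\mathcal B$-segments:

$$
M_{ss'}(\omega)=\begin{cases}e^{\mathrm i\omega(\tau_{s,v}-\tau_{s',v})}&\text{if $s$ and $s'$ meet at $v$,}\\0&\text{otherwise.}\end{cases}
$$

Related phase matrices, at a single frequency, appear in the offset optimization of Coogan et al. (2017). Each row and column has at most $m$ nonzero entries, so $\|M(\omega)\|\le m$. Call the cell *good* if

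$$
\|M(\omega)\|^2\le c_1m\,(\omega^{-2}+\log m)\quad\text{for all }0<|\omega|\le m.\tag{5}
$$

**Lemma 3.** For a suitable constant $c_1$, the following event $\mathcal E$ has probability at least $1-4/n$: for every $2\le m\le n$, the cells that are not good contain at most a fraction $2/m$ of $V$.

**Proof:** For $\omega\ne0$, choose $\vartheta$ with $|Ee^{\mathrm i\omega d_e}|=E\cos(\omega d_e-\vartheta)$. For $\epsilon\le1$, the set of $y\in[0,\bar d]$ for which $\omega y-\vartheta$ is within $\epsilon$ of $2\pi\mathbb Z$ has measure at most $\epsilon\bar d/\pi+4\epsilon/|\omega|$. By (**A1**), this set has probability at most $1/2$ when $\epsilon$ is a small constant times $\min(|\omega|,1)$. Hence

$$
|Ee^{\mathrm i\omega d_e}|\le1-\gamma,\qquad\gamma=c\min(\omega^2,1).
$$

Fix a cell and $\omega$, and condition on the delays of the $\mathcal B$-streets. The rows $y_s$ of $M$ are then independent, $M^*M=\sum_sy_s^*y_s$, and $\|y_s^*y_s\|\le m$. The entry of $E\,y_s^*y_s$ belonging to the $i$th and $j$th intersections of $s$ has modulus at most $(1-\gamma)^{|i-j|}$. Therefore $E\,y_s^*y_s\preceq(2/\gamma)\Pi_s$, where $\Pi_s$ is the coordinate projection onto the segments that $s$ meets. Since $\sum_s\Pi_s\preceq m\,\mathrm{Id}$ and the dimension is at most $2m^2$, the Chernoff bound gives

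$$
\Pr\big(\|M(\omega)\|^2\ge12m/\gamma+10m\log_2m\big)\le2m^{-8}.
$$

Apply this at the $m^3$ multiples of $m^{-2}$ in $(0,m]$. Rounding $\omega$ up to such a point changes each entry by at most $\bar d/m$, and the norm by at most $\bar d$. Negative $\omega$ are covered by conjugation. Thus a cell fails to be good with probability at most $2m^{-5}\le m^{-4}$.

Different cells depend on different delays. The fraction of $V$ in cells that are not good therefore has mean at most $m^{-4}$ and variance at most $m^{-2}/|V|$. By Chebyshev's inequality, it exceeds $2/m$ with probability at most $1/|V|\le4/n^2$. Summing over $m$ completes the proof. ∎

### 4.3 Separation of Crossing Flows

The next lemma is the main estimate. It says that when $J=o(n)$, crossing flows rarely share a time window much shorter than $n/(J+\sqrt n)$.

**Lemma 4.** On $\mathcal E$, every controller with $J<\infty$ satisfies

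$$
H(r)\le c\left[\frac{r\,(J+\sqrt n)}{n}\right]^{1/6}\quad\text{for all }r\ge1.\tag{6}
$$

**Proof:** We first show that, for $2\le m\le n$ and $r\ge m^{-1/2}$,

$$
|H(2r)-H(r)|\le c\left(\frac{mJ}{nr}+\frac{r+\sqrt{\log m}}{\sqrt m}\right).\tag{7}
$$

Let $f_s(t)\in[0,1]$ be the departure rate at the first intersection of segment $s$. Replace the departure rate at each $v\in s$ by $f_s(t-\tau_{s,v})$, and let $\tilde H$ be the resulting overlap. When (4) is summed over $V$, each queue occurs at most $m$ times. Hence

$$
|H(r)-\tilde H(r)|\le\frac{2mNJ}{r|V|}\le\frac{8mJ}{nr},
$$

and the same bound holds at scale $2r$.

Now consider a good cell. Let $\hat f_{\mathcal A}$ and $\hat f_{\mathcal B}$ be the vectors of Fourier transforms of the functions $f_s\mathbf 1_{[0,T]}$ for its two groups of segments. This truncation changes the time integrals by an amount that is bounded as $T\to\infty$. By Plancherel's formula, the contribution of the cell to $|V|(\tilde H(2r)-\tilde H(r))$ is the limit of

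$$
\frac1{2\pi T}E\int k_r(\omega)\,\hat f_{\mathcal A}(\omega)^*M(\omega)\hat f_{\mathcal B}(\omega)\,d\omega,\qquad k_r(\omega)=\operatorname{sinc}^2(\omega r)-\operatorname{sinc}^2(\omega r/2),
$$

where $\operatorname{sinc}y=(\sin y)/y$. Since $\int|\hat f_s|^2\le2\pi T$, its modulus is at most the number of segments in the cell times $\sup_\omega|k_r(\omega)|\,\|M(\omega)\|$.

We have $|k_r(\omega)|\le\min\{1,\,|\omega|r,\,4/(\omega r)^2\}$. For $|\omega|\le m$, (5) gives $|k_r|\,\|M\|\le c\sqrt m\,(r+\sqrt{\log m})$. For $|\omega|>m$, we have $|k_r|\,\|M\|\le4/(mr^2)\le4$. There are at most $c|V|/m$ segments in all, and the cells that are not good contribute at most $2/m$ to $|\tilde H(2r)-\tilde H(r)|$. This proves (7).

Next, put $R=n/(J+\sqrt n)$, so that $R^2\le n$ and $J/n\le1/R$. We may assume $R\ge64$ and $r\le R$, since otherwise (6) follows from $H\le1$. Let $r_k=2^{-k}r$, and let $k^*$ be the first index with $r_{k^*}\le R^{-1/6}$. For $1\le k\le k^*$, apply (7) at scale $r_k$ with

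$$
m_k=\big\lceil\max(r_k,1)^{4/3}R^{2/3}\big\rceil .
$$

This is allowed because $2\le m_k\le n$ and $r_k>R^{-1/6}/2\ge R^{-1/3}\ge m_k^{-1/2}$.

Consider the terms $m_k/(Rr_k)+r_k/\sqrt{m_k}$. For $r_k\ge1$ they are at most $3(r_k/R)^{1/3}$, and their sum is at most $c(r/R)^{1/3}$. For $r_k<1$ they are at most $3R^{-1/3}/r_k$, and their sum is at most $cR^{-1/6}$. The remaining terms $\sqrt{(\log m_k)/m_k}$ are at most $cR^{-1/4}$ each, and there are $O(\log R)$ of them. Finally, $H(r_{k^*})\le R^{-1/6}/\theta_{\min}$ by Lemma 2. Altogether,

$$
H(r)\le c\big[(r/R)^{1/3}+R^{-1/6}\big]\le c\,(r/R)^{1/6}.\qquad∎
$$

**Theorem 1.** For every network of Section 2, under (**A1**)–(**A3**), the following hold with high probability.

$(i)$ Every controller has $J\ge c\sqrt n$.

$(ii)$ For every $P$, every $P$-periodic plan has $J\ge cn/P$. In particular, every fixed-time plan with a common cycle has $J\ge cn$.

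**Proof:** Assume that $\mathcal E$ occurs and that $J<\infty$. Taking $r=c_0(1+J)$ in Lemmas 2 and 4 gives $(1+J)(J+\sqrt n)\ge cn$. This implies $(i)$ for large $n$.

For $(ii)$, note that $P\ge2\theta_{\min}$. Replacing $P$ by a bounded multiple, we may assume $P\ge1$. Consider the averaged departures

$$
\bar D_{a,j}(t)=\frac1L\sum_{l=0}^{L-1}D_{a,j}(t+lP).
$$

Since the lights have period $P$, the rates of $\bar D_{a,j}$ still lie between $0$ and $G_{a,j}$. They also satisfy (4), with the same right-hand side. The proof of Lemma 4 used nothing else about the flows, so (6) holds for their overlap $\bar H$.

By telescoping, smoothing $\bar D_{a,j}$ at scale $P$ gives $u^{LP}_{a,j}$. Hence $\bar H(P)=H(LP)\ge\rho_{\min}^2/2$ for large $L$, and (6) gives $P(J+\sqrt n)\ge cn$. By $(i)$, $J+\sqrt n\le cJ$, which completes the proof. ∎

Of the dynamics (1), this section uses only (2), $x_{a,j}\ge0$ and $0\le\dot D_{a,j}\le G_{a,j}$. Theorem 1 therefore remains true if flow is also held back by blocking.

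The order $n$ in $(ii)$ requires no coordination. If identical fixed-time lights give each lane a GREEN fraction exceeding its load by a fixed margin, then Lemma 1, with one stretch per intersection, gives $J\le cn$ for arbitrary offsets.

## 5. PLANS THAT ATTAIN THE LOWER BOUND

### 5.1 Stretches and Detuned Lights

Given a function $\varphi$ on the intersections and $\Delta>0$, put $z_{a,j}=\tau_{a,j}-\varphi(v_j)$, where $v_j$ is the $j$th intersection of lane $a$. Moving along the lane, begin a new stretch whenever $z_{a,j}$ differs by more than $\Delta$ from its value $z$ at the start of the current stretch. Let $K_a$ be the number of stretches.

In each construction we assign a periodic set $\Gamma$ to a lane and make $\Gamma-z$ a band for each of its stretches. This requires the light at $v=v_j$ to be GREEN on

$$
\Gamma+T,\qquad\text{where }T=\tau_{a,j}-z\text{ satisfies }|T-\varphi(v)|\le\Delta.\tag{8}
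$$

**Lemma 5.** Let $\Delta=2\bar d\sqrt n$. Consider a family of at least $n$ lanes on distinct streets, along which (3) holds. With probability at least $1-6/n$, the average of $K_a$ over the family is at most 3.

**Proof:** The increments of $z_{a,j}$ are independent and centered, with variance at most $\bar d^2$. Stretches begin at stopping times. By Kolmogorov's inequality, each stretch is followed by another with conditional probability at most $2n\bar d^2/\Delta^2=1/2$. Thus $\Pr(K_a>k)\le2^{-k}$, so $EK_a\le2$ and $EK_a^2\le6$. The $K_a$ are independent, and Chebyshev's inequality applies. ∎

By Lemmas 1 and 5, to obtain $J\le c\sqrt n$ it suffices to satisfy (8) with sets of period $B\le c\Delta$ whose densities exceed the loads by a fixed margin.

Now fix *nominal* GREEN times $\theta_1,\theta_2\in(\theta_{\min},\theta_{\max})$, and put $C=\theta_1+\theta_2+2\ell$ and $g_k=\theta_k/C$. On the circle $\mathbb T=\mathbb R/\mathbb Z$, the nominal GREEN periods occupy open arcs $I_1,I_2$ of lengths $g_1,g_2$.

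A light *detuned to frequency $f$* has cycle $1/f$ and GREEN times $\theta_k+(1/f-C)/2$. Its *phase* at time $t$ is $ft-o\in\mathbb T$, where $o$ is its offset. If $f$ is close enough to $1/C$, its GREEN times lie in $[\theta_{\min},\theta_{\max}]$, and its $k$th GREEN period covers any fixed closed subarc of $I_k$.

### 5.2 One-Way Networks: Two Cycle Lengths

**Theorem 2.** Consider a two-class network whose loads satisfy

$$
\sqrt{\rho_1}<g_1,\qquad\sqrt{\rho_2}<g_2,\qquad\sqrt{\rho_1}+\sqrt{\rho_2}<g_1+g_2-\tfrac12.\tag{9}
$$

$(i)$ For arbitrary delays in $[0,\bar d]$, there is a fixed-time plan with at most two cycle lengths under which every street of class $k$ has a band of density greater than $\rho_k$ along its entire length.

$(ii)$ If the network is balanced, then with high probability there is a fixed-time plan with $J\le c\sqrt n$ that uses only the cycle lengths $C$ and $C'$, where $0<C-C'\le c/\sqrt n$.

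**Proof:** By (9), we can choose closed arcs $[h_k,h_k+g_k']\subset I_k$ and numbers $\lambda_k\in(\sqrt{\rho_k},g_k')$ such that

$$
(g_1'-\lambda_1)+(g_2'-\lambda_2)=\tfrac12+\epsilon,\qquad\epsilon>0 .
$$

Let $L$ be the least integer exceeding both $2\Delta/(\epsilon C)$ and a sufficiently large constant. Put $B=LC$, $f_0=1/C$ and $f_1=1/C+1/B$. With all conditions read modulo 1, assign to the two classes the $B$-periodic sets

$$
\begin{aligned}
\Gamma_1&=\{u:\ f_0u\in[0,\lambda_1],\ \ f_1u\in[0,\lambda_1]\},\\
\Gamma_2&=\{u:\ f_0u\in[0,\lambda_2],\ \ f_1u-\tfrac12\in[0,\lambda_2]\}.
\end{aligned}
$$

Write $u=C(l+y)$ with $l=0,\dots,L-1$ and $y\in[0,1)$. Then $f_0u=y$, and for fixed $y$ the $L$ values of $f_1u$ are equally spaced on $\mathbb T$. Hence $\Gamma_k$ has density at least $\lambda_k(\lambda_k-1/L)$, which exceeds $\rho_k$ by a fixed margin.

By (8), a given light must serve $\Gamma_1+T_1$ and $\Gamma_2+T_2$, where $|T_1-T_2|\le2\Delta$. For $i=0,1$, the map $t\mapsto f_it$ sends these sets into arcs of lengths $\lambda_1$ and $\lambda_2$ starting at $f_iT_1$ and $f_iT_2+i/2$. Some offset moves both arcs into their respective arcs $[h_k,h_k+g'_k]$ provided that

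$$
p_i:=f_i(T_2-T_1)+\tfrac i2\ \in\ Z:=h_2-h_1+[-(g_1'-\lambda_1),\ g_2'-\lambda_2].
$$

The complement of $Z$ is an open arc of length $\frac12-\epsilon$. On the other hand, $p_1-p_0=\frac12+(T_2-T_1)/B$, so $p_0$ and $p_1$ are at distance at least $\frac12-\epsilon$ on $\mathbb T$. Hence one of them lies in $Z$, and we give the light the corresponding frequency and offset. This choice is made separately at each intersection, so no loop condition arises.

For $(i)$, take $\varphi=0$ and $\Delta=2n\bar d$, so that each lane is a single stretch. For $(ii)$, take $\varphi$ from (3) and $\Delta=2\bar d\sqrt n$, and apply Lemmas 1 and 5. Here $C'=1/f_1=C-C/(L+1)$. ∎

Intersections of periodic sets with different periods were used by Massey and Mathys (1985) to share a channel among unsynchronized users. Here they ensure that each light has to follow only one of the two periods.

### 5.3 Two-Way Grids

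A *two-way rectangular grid* has $n$ horizontal and $n$ vertical two-way streets. Its intersections have coordinates $(X,Y)$, with $Y$ constant on horizontal streets and $X$ constant on vertical ones. The mean delay of a link is the distance between its ends, and the street spacing need not be regular.

Index the directions east, west, north and south by $i=1,2,3,4$. Then (3) holds along the lanes of direction $i$, with $\varphi_i=X,\,-X,\,Y,\,-Y$ respectively. Each light must now fit four bands into two GREEN periods. The next lemma makes this possible.

**Lemma 6.** Let $I_1,I_2\subset\mathbb T$ be nonempty open arcs with $|I_1|>\frac12$, and let $U=(I_1^2\times I_2^2)\cup(I_2^2\times I_1^2)\subset\mathbb T^4$. Put $\mathbf 1=(1,1,1,1)$ and

$$
\psi(p)=(p+\sqrt2,\,-p+\sqrt3,\,p,\,-p),\qquad\psi'(q)=(q+\tfrac12,\,-q+\tfrac12,\,-q,\,q).
$$

There are $\bar k$ and $\epsilon>0$ with the following property. For all $w\in\mathbb T^4$ and $p,q\in\mathbb T$, there are integers $k,k'$ with $|k|,|k'|\le\bar k$ and an $o\in\mathbb T$ such that $U$ contains the cube of half-width $\epsilon$ centered at $w+k\psi(p)+k'\psi'(q)-o\mathbf 1$.

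**Proof:** Fix $w,p,q$. Let $S$ be the closure of the subgroup of all points $k\psi(p)+k'\psi'(q)-o\mathbf 1$. Its annihilator is

$$
\Lambda=\Big\{m\in\mathbb Z^4:\ \sum_im_i=0,\ \ m\cdot\psi(p)=m\cdot\psi'(q)=0\text{ in }\mathbb T\Big\}.
$$

By duality for closed subgroups of a torus (Rudin (1962)), $S=\{y:\ m\cdot y=0\text{ for all }m\in\Lambda\}$.

The homomorphism $m\mapsto m_1-m_2+m_3-m_4$ is injective on $\Lambda$. Indeed, if it vanishes, then $m_1\sqrt2+m_2\sqrt3\in\mathbb Z$. This forces $m_1=m_2=0$, and then $m_3=m_4=0$. Therefore either $\Lambda=\{0\}$ and $S=\mathbb T^4$, or $\Lambda=\mathbb Zm$ for some $m\ne0$.

In the second case, note that $\psi_1-\psi_3$, $\psi_2-\psi_4$, $\psi'_1-\psi'_4$ and $\psi'_2-\psi'_3$ are all nonzero in $\mathbb T$. Hence $m$ is not of the form $\pm(e_i-e_j)$ for unit vectors with $i\le2<j$. Since $\sum_im_i=0$, it follows that $|m_1|+|m_2|\ge2$ or $|m_3|+|m_4|\ge2$. On the box of $U$ that assigns $I_1$ to such a pair of coordinates, a real lift of $y\mapsto m\cdot y$ ranges over an interval longer than 1. This map therefore takes the value $m\cdot w$ in $\mathbb T$.

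In both cases, $w+S$ meets $U$. As $U$ is open, some $(k,k',o)$ works with a positive margin, and it continues to do so in a neighborhood of $(w,p,q)$. Finitely many such neighborhoods cover $\mathbb T^6$, which gives $\bar k$ and $\epsilon$. ∎

**Theorem 3.** Suppose that $\theta_{\max}-\theta_{\min}>2\ell$. There is a $\rho_0>0$, depending only on $\theta_{\min}$, $\theta_{\max}$ and $\ell$, such that the following holds. On every two-way rectangular grid with all loads at most $\rho_0$, with high probability there is a fixed-time plan with $J\le c\sqrt n$. It uses at most $c$ cycle lengths, which differ from one another by at most $c/\sqrt n$.

**Proof:** Choose nominal times with $\theta_1>\theta_2+2\ell$, so that $|I_1|>\frac12$. Take $\bar k$ and $\epsilon$ from Lemma 6, and put

$$
\gamma=\frac{\epsilon}{2+8\bar k},\qquad Q=\lceil2/\gamma\rceil,\qquad\rho_0=\gamma^3 .
$$

Form the stretches of direction $i$ using $\varphi_i$ and $\Delta=2\bar d\sqrt n$. Let $B$ be the least multiple of $C$ with $B\ge Q\max(\Delta,2C)/\gamma$, and put $\nu=Q/B$ and $\nu'=1/B$.

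Give each lane two constants $(\sigma,\sigma')$, equal for $i=1,2,3,4$ to

$$
(\nu Y+\sqrt2,\,-\nu'Y+\tfrac12),\quad(-\nu Y+\sqrt3,\,\nu'Y+\tfrac12),\quad(\nu X,\,-\nu'X),\quad(-\nu X,\,\nu'X).
$$

At the intersection $(X,Y)$, with $p=\nu(X+Y)$ and $q=\nu'(X-Y)$, the lane of direction $i$ then satisfies

$$
\nu\varphi_i+\sigma=\psi_i(p),\qquad\nu'\varphi_i+\sigma'=\psi'_i(q).\tag{10}
$$

Writing $\|\cdot\|$ for the distance to $\mathbb Z$, assign to the lane the $B$-periodic set

$$
\Gamma=\{u:\ \|\nu'u-\sigma'\|\le\gamma,\ \ \|\nu u-\sigma\|\le\gamma,\ \ \|u/C\|\le\gamma\}.
$$

The first condition selects one interval of length $2\gamma B$ per period. It contains at least $2\gamma Q-2\ge\gamma Q$ full intervals of the second condition. Each of these contains at least $\gamma B/(QC)$ full intervals of the third, which have length $2\gamma C$. Thus $\Gamma$ has density at least $2\gamma^3=2\rho_0$.

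At a given intersection, let $T_1,\dots,T_4$ be the shifts in (8). Apply Lemma 6 with $w_i=T_i/C$, and give the light the frequency $f=1/C+k\nu+k'\nu'$ and the offset $o$. Suppose that $t-T_i$ lies in the set $\Gamma$ of direction $i$. Then $t/C$ is within $\gamma$ of $w_i$. By (8), (10) and $\nu'\Delta\le\nu\Delta\le\gamma$, the points $\nu t$ and $\nu't$ are within $2\gamma$ of $\psi_i(p)$ and $\psi'_i(q)$. Hence $ft-o$ is within $(1+4\bar k)\gamma=\epsilon/2$ of the $i$th coordinate of the center of the cube in Lemma 6.

It follows that the two lanes of one street pass at phases in $I_1$, and those of the other at phases in $I_2$, always at distance at least $\epsilon/2$ from the endpoints. We give the longer GREEN period to the former street. Since $|f-1/C|\le\bar k(Q+1)/B\le c/\sqrt n$, the detuned light satisfies (8) for large $n$. At most $(2\bar k+1)^2$ frequencies are used. Lemmas 1 and 5, applied to each direction, complete the proof. ∎

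### 5.4 Heavier Traffic

Some restriction on the load is unavoidable in Theorem 2. We show this next, and determine what more general controllers can do. Let

$$
\kappa=\frac{\theta_{\max}}{\theta_{\max}+\theta_{\min}+2\ell}.
$$

**Theorem 4.** On a balanced two-class network, the following hold with high probability.

$(i)$ If $\rho_1+\rho_2<1$, some periodic plan, with period and GREEN times of order $\sqrt n$, has $J\le c\sqrt n$.

$(ii)$ If $\rho_1+\rho_2<\kappa$, some bounded plan has $J\le c\sqrt n$. If $\rho_1+\rho_2>\kappa$, every bounded controller has $J\ge cn$.

$(iii)$ If $\sqrt{\rho_1}+\sqrt{\rho_2}>1$, every fixed-time plan has $J\ge cn$.

**Proof:** We begin with the upper bounds, using $\Delta=2\bar d\sqrt n$. For $(i)$, choose $\rho_k'>\rho_k$ with $\rho_1'+\rho_2'<1$. Let $\Gamma_k$ consist of one interval of length $\rho'_kB$ per period $B$, with the intervals of the two classes separated by equal gaps. After the shifts in (8), the gaps have length at least

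$$
\tfrac12(1-\rho_1'-\rho_2')B-2\Delta.\tag{11}
$$

With $B\le c\Delta$, we can make (11) exceed any given constant, in particular $\ell$. Extending the intervals until the gaps equal $\ell$ defines the lights.

For $(ii)$, choose instead $\rho_k'>\rho_k/\kappa$ with $\rho_1'+\rho_2'<1$. Inside each interval of $\Gamma_k$, keep only a maximal train of subintervals of length $\theta_{\max}$, separated by $\theta_{\min}+2\ell$. The density remains at least $\kappa\rho_k'-\theta_{\max}/B$. During a train, the light is GREEN for class $k$ on these subintervals and gives $\theta_{\min}$ to the other street between them.

It remains to fill the gaps between trains. A sequence of $2p$ alternating GREEN periods of length $\theta\in[\theta_{\min},\theta_{\max}]$ fills a gap of length $\ell+2p(\theta+\ell)$. Since $\theta_{\min}<\theta_{\max}$, every length above some constant has this form, and we make (11) exceed that constant. In both cases, Lemmas 1 and 5 give $J\le c\sqrt n$.

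For the lower bounds, assume $\mathcal E$ and $J<\infty$. By Lemma 4, it suffices to show that $H(r)$ is at least a positive constant at some fixed $r\ge1$. If the smoothed rates $u_1,u_2$ of the two classes at an intersection are bounded by constants $y_1,y_2$, then $(y_1-u_1)(y_2-u_2)\ge0$ gives

$$
\langle u_1u_2\rangle\ge\rho_1y_2+\rho_2y_1-y_1y_2.\tag{12}
$$

Put $\epsilon=\theta_{\max}/r$. Under a bounded controller, a street has at most $\kappa r+\theta_{\max}$ GREEN time in a window of length $r$. We may therefore take $y_1=y_2=\kappa+\epsilon$, and obtain $H(r)\ge(\kappa+\epsilon)(\rho_1+\rho_2-\kappa-\epsilon)$. For a large fixed $r$, this completes $(ii)$.

For a fixed-time light that gives class 1 the GREEN fraction $g$, take $y_1=g+\epsilon$ and $y_2=1-g+\epsilon$. Since $J<\infty$, we have $g\ge\rho_1$ and $1-g\ge\rho_2$. By (12) and the Cauchy–Schwarz inequality,

$$
\langle u_1u_2\rangle\ge g(1-g)\Big[\frac{\rho_1}{g}+\frac{\rho_2}{1-g}-1\Big]-\epsilon-\epsilon^2\ge\rho_1\rho_2\big[(\sqrt{\rho_1}+\sqrt{\rho_2})^2-1\big]-\epsilon-\epsilon^2 .
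$$

This is positive for a large fixed $r$, which proves $(iii)$. ∎

## 6. AN EXAMPLE

Take $\ell=0$ and GREEN times in $[10,50]$ seconds, as in R. Chen and Cassandras (2017). Consider a balanced two-class network with equal loads $\rho<1/2$, and let $\theta_1=\theta_2=30$. Then $\kappa=5/6$, and Theorems 1, 2 and 4 give the following orders for the optimal cost.

| Family of controllers | Order $\sqrt n$ | Order $n$ |
|---|---|---|
| All controllers | all $\rho$ | never |
| Bounded controllers | $\rho<5/12$ | $\rho>5/12$ |
| Fixed-time, individual cycles | $\rho<1/16$ | $\rho>1/4$ |
| Fixed-time, common cycle | never | all $\rho$ |

The plan of Theorem 2 is explicit here. The detuned lights keep the exact GREEN fractions $1/2$, so we may use $g_k'=1/2$, $\lambda_k=0.22$ and $L=30$. The two cycles are $60$ s and $1800/31\approx58.1$ s, and they beat every 30 minutes. Suppose that the streets can be given reference entry times whose free-flow arrivals differ by at most $108$ s at each intersection. Then every street has a green wave of density above $0.04$ along its entire length, whatever the size of the network.

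## 7. CONCLUSIONS AND FUTURE WORK

We have shown that, on the planar networks without turns considered here, independent random transit delays force an average queue cost of order at least $\sqrt n$ on every controller. Under a fixed-time plan with a bounded common cycle, they force the order $n$, which uncoordinated lights already achieve. In light traffic on balanced two-class networks and two-way rectangular grids, arbitrarily small differences between the cycles recover the optimal order as the network grows.

Several questions remain open. We have not found the exact load threshold for fixed-time plans, which lies between $1/16$ and $1/4$ in the example. The constant $\rho_0$ for two-way grids comes from a compactness argument and is not explicit. The results are asymptotic, and we have not determined the network size at which detuning begins to pay. Future work includes turning traffic, versions of the plans for finite storage, and the question of whether IPA-based methods can find such plans on line.
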